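\documentclass{article}

\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{Residence time and almost sure tracking of PID for nonlinear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how long a proportional-integral-derivative (PID) controller keeps the tracking error within a given tolerance. The plants are second-order non-affine uncertain systems, Lipschitz in the state, whose noise need not vanish on the reference. First, for a saturated PID controller with gain $K$ and amplitude $U$, started on a bounded reference under a bounded disturbance, we show that the logarithm of the worst-case mean residence time is asymptotic, as $\min\{K,U\}\to\infty$, to
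$$\Gamma=\frac{2bK}{N_2^2}\log\Big(1+\frac{N_2}{\sigma}\min\Big\{\frac UK,K\Big\}\Big).$$
Here $b$ is the lower bound of the input gain, $\sigma$ bounds the noise on the reference, and $N_2$ is the Lipschitz constant of the noise in the velocity. For scalar plants, no causal Lipschitz feedback with the same amplitude, the same velocity gain and position gains of order $K$ has a larger worst-case exponent. Second, for growing $K$ and $U$, the threshold for almost sure asymptotic tracking is $\Gamma\sim\log t$. Thus the critical gain of linear PID is $\frac{N_2^2}{2b}\frac{\log t}{\log\log t}$; below it the error can tend to zero in mean square and be almost surely unbounded. Finally, for the tuning rule of Zhao and Yuan, whose steady mean-square error is $O(\epsilon^3)$, the worst-case exponent has order $\epsilon^{-1}\log(1/\epsilon)$. We find its exact constant for multivariable plants with possibly nonsymmetric input Jacobian.
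\end{abstract}

\section{Introduction}
Many control loops are judged by whether the error stays inside a tolerance band, since a single large excursion may end the task. Under persistent noise such excursions do occur, and what matters is how long one can expect to wait for the first of them. Because most industrial loops are closed by PID controllers \cite{AH}, it is natural to ask how long PID can postpone this event when the plant is nonlinear and uncertain.

The stability theory of PID for such plants is now well developed. Explicit gain regions were found for affine systems in \cite{ZG17}, for non-affine systems in \cite{ZG22}, and for stochastic systems with noise vanishing at the setpoint in \cite{ZZG}. Exact regions for deterministic classes were obtained recently in \cite{Z26,ZZG26}. Zhao and Yuan \cite{ZY} treated time-varying references and Lipschitz noise that does not vanish on the reference. They proved that integral, proportional and derivative gains of orders $\epsilon^{-3},\epsilon^{-2},\epsilon^{-1}$ give a steady mean-square error $O(\epsilon^3)$. Qu and Zhao \cite{QZ} then obtained upper and lower mean-square bounds for arbitrary relative degree. These estimates concern one instant at a time, and they do not determine how long a sample path stays near the reference.

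The residence time was introduced as a design criterion by Meerkov and Runolfsson \cite{MR}, for linear systems with small additive noise, where the theory of \cite{FW} applies. Lyapunov criteria for related nonlinear problems are given in \cite{Ku,YDK}, and approximate pathwise tracking by noise compensation in \cite{MS}. Almost sure convergence of diffusions with fading noise is studied in \cite{CW,DK}. In our problem the noise is neither small nor fading. Its growth with the velocity turns out to decide the answer, although it does not affect the order of the mean-square bound. To our knowledge, neither the residence exponent nor the gain needed for almost sure tracking has been determined for these systems.

We obtain three results.
\begin{itemize}
\item For a saturated PID controller started on the reference, we give the exact worst-case residence exponent in the limit of large gain and amplitude. For scalar plants it is also the best exponent among all causal Lipschitz laws with the same limits (Definition \ref{def}), including laws that know the plant.
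\item We find the sharp growth rates of gain and amplitude for almost sure asymptotic tracking from every initial state. Here the amplitude limit is imposed from some random time on, and necessity for general laws is again for scalar plants.
\item For the tuning rule of \cite{ZY}, the logarithm of the worst-case mean residence time has order $\epsilon^{-1}\log(1/\epsilon)$, whereas it is at least of order $\epsilon^{-3}$ for bounded noise. The constant is found exactly in dimension at least two, when nonsymmetric input Jacobians are allowed, and between explicit bounds in dimension one.
\end{itemize}
Whenever the amplitude is limited, the reference and the disturbance are assumed bounded. Otherwise they may grow linearly.

Section 2 formulates the problem and Section 3 states the results. Section 4 derives them from three lemmas, whose proofs are in the Appendix. Section 5 contains some concluding remarks.

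\section{Problem Formulation}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|x\|_t=\sup_{0\le v\le t}|x(v)|$ for a continuous path $x$. Probability and expectation are $\PP$ and $\E$. For a $C^2$ function $V$ of an It\^o process, $\LL V$ is the drift in It\^o's formula. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{The control systems}
As in \cite{ZY}, the system is
\begin{align}\label{sys}
\begin{cases}
\dd x_1=x_2\,\dd t,\\
\dd x_2=[f(x_1,x_2,u)+d(t)]\,\dd t+g(x_1,x_2)\,\dd B_t,
\end{cases}
\end{align}
where $x_1,x_2,u\in\R^n$, $d$ is a disturbance, and $B$ is a scalar Brownian motion with filtration $(\mathscr F_t)$. Initial states are deterministic. For a reference $r$, the error is $e=r-x_1$, and the \emph{residence time} for a tolerance $\delta>0$ is
$$\tau_\delta=\inf\{t\ge0:|e(t)|\ge\delta\}.$$

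Fix any $\alpha,\beta>0$ and put
$$S(t)=\dot e(t)+\alpha e(t)+\beta\int_0^te(v)\,\dd v.$$
For a gain $K\in[1,\infty)$ and an amplitude $U\in[1,\infty]$, the saturated PID controller is
\begin{align}\label{pid}
u=\min\{K,\,U/|S|\}\,S .
\end{align}
For $U=\infty$ this is the classical linear PID with $K_d=K$, $K_p=\alpha K$ and $K_i=\beta K$. We will compare it with the following class of feedback laws.

\begin{definition}\label{def}
Fix $A\ge0$. A \emph{law of gain $K(\cdot)$} is a feedback $u(t)=\pi(t,x)$, where $\pi$ is a measurable function of $t$ and of the continuous path $x=(x_1,x_2)$, $\pi(\cdot,0)$ is locally bounded, and
$$|\pi(t,x)-\pi(t,x')|\le K(t)\Big[\|x_2-x_2'\|_t+A\|x_1-x_1'\|_t+A\int_0^t|x_1-x_1'|\,\dd v\Big].$$
\end{definition}

Such a law may be nonlinear, have unlimited memory, and use any feedforward term. The controller (\ref{pid}) is a law of gain $K$ if $A\ge\max\{\alpha,\beta\}$.

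\subsection{Assumptions}
The constants $L_1,L_2,N_1,N_2,b,\sigma$ below are positive.

\medskip\noindent\textbf{Assumption 1.} The function $f$ is $C^1$, and everywhere
$$\Big\|\frac{\partial f}{\partial x_i}\Big\|\le L_i\quad(i=1,2),\qquad z^\top\frac{\partial f}{\partial u}z\ge b|z|^2\quad(z\in\R^n),$$
$$|g(x_1,x_2)-g(x_1',x_2')|\le N_1|x_1-x_1'|+N_2|x_2-x_2'|.$$

\noindent\textbf{Assumption 2.} We have $r\in C^2$ and $d\in C^1$, the functions $\dot r,\ddot r,\dot d$ are bounded, and $|g(r(t),\dot r(t))|\le\sigma$ for all $t\ge0$.

\medskip\noindent\textbf{Assumption 3.} If the amplitude $U$ is finite, then $r$ and $d$ are bounded.

\medskip
We call $(f,g,r,d)$ an \emph{admissible plant} if these assumptions hold. One example is the scalar plant
\begin{align}\label{worst}
\dd x_1=x_2\,\dd t,\qquad \dd x_2=bu\,\dd t+(\sigma+N_2|x_2|)\,\dd B_t,\qquad r=d=0 .
\end{align}

\begin{remark}
Assumptions 1 and 2 follow from the hypotheses of \cite[Theorem 2]{ZY}. As in \cite{QZ}, the matrix $\partial f/\partial u$ need not be symmetric or bounded, and $g$ need not be differentiable.
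\end{remark}

\section{The main results}
\subsection{Residence time}
Define $m=\min\{K,U\}$ and
\begin{align}\label{Gamma}
\Gamma=\Gamma(K,U)=\frac{2bK}{N_2^2}\log\Big(1+\frac{N_2}{\sigma}\min\Big\{\frac UK,K\Big\}\Big).
\end{align}

\begin{theorem}\label{th1}
Let $\delta>0$ and $0<\eta<1$.
\begin{enumerate}[(i)]
\item For every admissible plant there is $m_0$ such that, whenever $m\ge m_0$ and $e(0)=\dot e(0)=0$, the controller (\ref{pid}) gives
$$\PP(\tau_\delta\le T)\le(1+T)\exp(-(1-\eta)\Gamma)\quad\text{for all }T\ge0 .$$
\item There is $m_1$, depending only on $\delta,\eta,A,b,\sigma,N_2$, such that the following holds for the plant (\ref{worst}) whenever $m\ge m_1$. For every initial state and every law of constant gain $K$ with $|\pi|\le U$,
$$\E\tau_\delta\le\exp((1+\eta)\Gamma).$$
\end{enumerate}
Consequently, under (\ref{pid}) with $e(0)=\dot e(0)=0$, every admissible plant satisfies $\liminf_{m\to\infty}\Gamma^{-1}\log\E\tau_\delta\ge1$, and for (\ref{worst}) the limit exists and equals $1$.
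\end{theorem}

No relation between $K$ and $U$ is required. The exponent does not involve the tolerance $\delta$, the ratios $\alpha,\beta$, or the constants $L_1,L_2,N_1$. Its two extreme regimes are
$$\Gamma\sim\frac{2bU}{\sigma N_2}\quad\text{if }U/K\to0,\qquad\qquad \Gamma\sim\frac{2b}{N_2^2}K\log K\quad\text{if }U\ge K^2 .$$
In the second regime even the noise intensity $\sigma$ drops out.

\begin{remark}
Here is an informal reading of (\ref{Gamma}). Near a velocity error $\rho$, the logarithmic cost of moving outwards, per unit of $\rho$, is twice the restoring force divided by the squared noise, that is, $2b\min\{K\rho,U\}/(\sigma+N_2\rho)^2$. An unsaturated velocity burst of height $\rho$ displaces the output by an amount of order $\rho/K$. The cost therefore has to be paid only up to heights of order $K$.
\end{remark}

\begin{remark}\label{embed}
For $n>1$, put (\ref{worst}) in the first coordinate, and noise-free double integrators with input gain $b$, initially at rest, in the others. The PID controllers of this paper leave those coordinates at rest, so our bounds are sharp for PID in every dimension. Optimality among all laws is claimed only for $n=1$.

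The corner of the diffusion term in (\ref{worst}) is inessential. Lemma \ref{escape} below applies to the smooth function $\sigma-N_2\nu+N_2\sqrt{\nu^2+x_2^2}$ with $\sigma-N_2\nu$ in place of $\sigma$. This changes $\Gamma$ by a factor of at most $\sigma/(\sigma-N_2\nu)$.
\end{remark}

\subsection{Almost sure tracking}
By Theorem \ref{th1}, fixed gains cannot keep every plant within the tolerance forever. We therefore let them grow. A \emph{schedule} is a pair of nondecreasing functions $K,U\ge1$ such that $K\in C^1$, $\sup_t(1+t)\dot K(t)/K(t)<\infty$, and $U$ is either finite and continuous or identically $\infty$. Write $m(t)=\min\{K(t),U(t)\}$ and $\Gamma(t)=\Gamma(K(t),U(t))$, and consider
\begin{align}\label{pidt}
u(t)=\max\Big\{\sqrt{m(t)},\ \min\{K(t),\,U(t)/|S(t)|\}\Big\}\,S(t).
\end{align}
This is a law of gain $K(\cdot)$, and it is the linear PID $u=K(t)S$ if $U\equiv\infty$. The floor $\sqrt m$ overrides the amplitude limit when $S$ is very large, which allows unstable plants to be recovered from any initial state.

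\begin{theorem}\label{th2}
Let $(K,U)$ be a schedule with $m(t)\to\infty$, and let the initial state be arbitrary.
\begin{enumerate}[(i)]
\item Under (\ref{pidt}), every admissible plant satisfies $\E(|e(t)|^2+|\dot e(t)|^2)\to0$. If moreover
$$\liminf_{t\to\infty}\Gamma(t)/\log t>1,$$
then almost surely $e(t)\to0$ and $|u(t)|\le U(t)$ for all large $t$.
\item Suppose that
$$\limsup_{t\to\infty}\Gamma(t)/\log t<1 .$$
Then for the plant (\ref{worst}) and every law of gain $K(\cdot)$, we have $\limsup_{t\to\infty}|e(t)|=\infty$ almost surely on the event that $|u(t)|\le U(t)$ for all large $t$. This part needs no regularity of $K,U$ beyond monotonicity.
\end{enumerate}
\end{theorem}

\begin{corol}\label{cor}
Let $\gamma>0$.
\begin{enumerate}[(a)]
\item Let $u=K(t)S$, where $(K,\infty)$ is a schedule with $K(t)=\gamma\log t/\log\log t$ for large $t$. If $\gamma>N_2^2/(2b)$, then $e(t)\to0$ almost surely for every admissible plant. If $\gamma<N_2^2/(2b)$, then the plant (\ref{worst}) has $\E|e(t)|^2\to0$ and $\limsup|e(t)|=\infty$ almost surely.
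\item If $\gamma>\sigma N_2/(2b)$, one controller of the form (\ref{pidt}) gives $e(t)\to0$ and $\limsup|u(t)|/\log t\le\gamma$ almost surely, for every admissible plant with $r,d$ bounded. If $\gamma<\sigma N_2/(2b)$, then for (\ref{worst}) and every law of locally bounded gain, $e$ is almost surely unbounded on the event $\limsup|u(t)|/\log t\le\gamma$.
\end{enumerate}
\end{corol}

\begin{remark}
By Theorem \ref{th2}(i), the linear controller $u=\log(t+3)\,S$ achieves almost sure asymptotic tracking under Assumptions 1 and 2, without knowledge of any of the constants in them.
\end{remark}

\subsection{The one-parameter tuning rule}
The tuning rule of \cite[Theorem 2]{ZY} is
\begin{align}\label{eps}
u=\frac{k_i}{\epsilon^3}\int_0^te(v)\,\dd v+\frac{k_p}{\epsilon^2}e+\frac{k_d}{\epsilon}\dot e .
\end{align}
Its position gains are of higher order than its velocity gain, so Theorem \ref{th1} does not cover it. Every triple allowed in \cite{ZY} satisfies
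\begin{align}\label{triple}
k_i,k_p,k_d>0,\qquad k_p^2>2k_ik_d,\qquad \mu:=\frac{k_p}{bk_d^2}<1 .
\end{align}
Put
$$\Gamma_\epsilon=\frac{2bk_d}{N_2^2}\,\frac1\epsilon\log\frac1\epsilon ,$$
which is asymptotic to $\Gamma(k_d/\epsilon,\infty)$.

\begin{theorem}\label{th3}
Assume (\ref{triple}), let $\delta>0$ and $e(0)=\dot e(0)=0$, and use the controller (\ref{eps}).
\begin{enumerate}[(i)]
\item Under Assumptions 1 and 2, $\liminf_{\epsilon\to0}\Gamma_\epsilon^{-1}\log\E\tau_\delta\ge1-\mu$.
\item For the scalar plant $f=bu$, $g=\sigma+N_2x_2$, $r=d=0$, we have $\limsup_{\epsilon\to0}\Gamma_\epsilon^{-1}\log\E\tau_\delta\le1+\mu$.
\item If $n\ge2$, the constant in (i) is exact. For each $\eta>0$ there is an admissible plant, with $f$ linear, $g$ affine and $\partial f/\partial u$ nonsymmetric, for which $\limsup_{\epsilon\to0}\Gamma_\epsilon^{-1}\log\E\tau_\delta\le1-\mu+\eta$.
\item If Assumptions 1 and 2 hold and $g$ is bounded, then $\liminf_{\epsilon\to0}\epsilon^3\log\E\tau_\delta>0$.
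\end{enumerate}
\end{theorem}

\begin{remark}
Part (iv) is what a Gaussian error of variance $\epsilon^3$ would suggest, and part (ii) shows that this fails for general Lipschitz noise. By part (iii), for $n\ge2$ the large proportional and integral gains in (\ref{eps}) make the worst-case exponent strictly smaller than that of the linear controller (\ref{pid}) with the same derivative gain.
\end{remark}

\section{Proofs of the main results}
From now on write $N=N_2$ and
$$G(\rho)=\sigma+N\rho,\qquad \rho_0=\min\{U/K,K\},\qquad \psi(\rho)=K\min\{\rho,\rho_0\}.$$
Then $\psi(\rho)\le\min\{K\rho,U\}$ and $\psi(1)=m$. Integration by parts gives the identity below. The inequalities follow by separating the cases $\rho_0\le1$ and $\rho_0>1$:
\begin{align}\label{int}
\Gamma=\int_0^\infty\frac{2b\,\psi(\rho)}{G(\rho)^2}\,\dd\rho,\qquad cm\le\Gamma\le Cm\log m\quad(m\ge2).
\end{align}

The map $u\mapsto f(x_1,x_2,u)$ is $C^1$ and strongly monotone, hence a diffeomorphism of $\R^n$ (see \cite[Proposition 4.1]{ZG22}). So, as in \cite{ZY}, the equation $f(r,\dot r,u_r)+d=0$ defines a function $u_r(t)$. It is $C^1$, and
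$$b|\dot u_r|\le L_1|\dot r|+L_2|\ddot r|+|\dot d|\le C .$$

Both (\ref{pid}) and (\ref{pidt}) have the form $u=k(t)S$, with $k=K$ if $U=\infty$. We regard constant $K,U$ as a schedule. Let $w=u_r/K$ if $U=\infty$, and $w=0$ otherwise. In both cases $|\dot w|\le C/K$, and $f(r,\dot r,Kw)+d$ is bounded. Set
$$s=S-w,\qquad \zeta=(\zeta_0,\zeta_1)=\Big(\int_0^te\,\dd v-\frac w\beta,\ e\Big).$$
Then $u=Kw+ks$ and
$$\dot\zeta_0=\zeta_1-\dot w/\beta,\qquad \dot\zeta_1=\dot e=-\beta\zeta_0-\alpha\zeta_1+s .$$
The linear part of this system is Hurwitz, so some positive definite quadratic form $q=q(\zeta)$ satisfies
\begin{align}\label{q}
\dot q\le-cq+C\sqrt q\,(|s|+1/K).
\end{align}
Write $f(x_1,x_2,u)-f(x_1,x_2,Kw)=k\Theta s$, where $\Theta$ is the average of $\partial f/\partial u$ along the segment. We obtain
\begin{align}\label{s}
\begin{split}
&\dd s=(-k\Theta s+R)\,\dd t-g\,\dd B_t,\qquad s^\top\Theta s\ge b|s|^2,\\
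&|R|\le C(1+|s|+|\zeta|),\qquad |g|\le G(|s|)+C|\zeta|,\\
&k|s|\ge\min\{K|s|,U\}.
\end{split}
\end{align}
The constants depend only on the plant, $\alpha,\beta$ and $\sup(1+t)\dot K/K$. In particular they are uniform over constant schedules. The closed loop has locally Lipschitz coefficients and $\LL(|s|^2+q)\le C(1+|s|^2+q)$. Hence it has a unique global solution, with locally bounded second moments.

We need three lemmas. The first uses a supermartingale estimate of Kushner's type \cite{Ku}, with a test function modelled on the scale density of a one-dimensional diffusion.

\begin{lemma}\label{hold}
Consider an admissible plant under (\ref{pid}) or (\ref{pidt}). For $\delta>0$ and $0<\eta<1$ there are $\iota,m_0>0$, depending on the schedule only through the constants in (\ref{q}) and (\ref{s}), with the following property. If $t_0\le t_1$ and $m(t_0)\ge m_0$, then on the event $|s(t_0)|+|\zeta(t_0)|\le\iota$,
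\begin{align*}
&\PP\Big(\max_{[t_0,t_1]}|e|\ge\delta\ \text{ or }\ \max_{[t_0,t_1]}|s|\ge\sqrt{U(t_0)}\ \Big|\ \mathscr F_{t_0}\Big)\\
&\qquad\le(1+t_1-t_0)\exp(-(1-\eta)\Gamma(t_0)).
\end{align*}
\end{lemma}

The second lemma must handle laws with arbitrary memory. We use coupling by change of measure, which in \cite{ATW} brings two solutions together. Here it drives two copies of the closed loop apart, until they cannot both lie within the tolerance.

\begin{lemma}\label{escape}
Let $n=1$, $f=bu$, $r=d=0$, and let $g=g(x_2)$ be $N$-Lipschitz with $g(x_2)\ge G(|x_2|)$. For $\delta,\eta>0$ there is $m_1=m_1(\delta,\eta,A,b,\sigma,N)$ with the following property. Suppose that on $[t_0,t_0+1]$ a law has gain at most $K$ and satisfies $|\pi|\le U$, where $K,U$ are constants with $m\ge m_1$. Then
$$\PP\Big(\max_{[t_0,t_0+1]}|e|\ge\delta\ \Big|\ \mathscr F_{t_0}\Big)\ge\exp(-(1+\eta)\Gamma(K,U)).$$
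\end{lemma}

\begin{lemma}\label{linear}
Assume (\ref{triple}). Let $\theta\in\mathbb C$ with $\operatorname{Re}\theta=b$, let $\xi>0$, and suppose that the largest real part $\lambda$ of the roots of
\begin{align}\label{poly}
z^3-\xi z^2+\theta(k_dz^2+k_pz+k_i)
\end{align}
is positive. Then the plant $f=\theta u$, $g=\sigma+Nx_2$, $r=d=0$ on $\mathbb C=\R^2$, controlled by (\ref{eps}), satisfies
$$\limsup_{\epsilon\to0}\Gamma_\epsilon^{-1}\log\E\tau_\delta\le\frac{\xi^2}{4bk_d\lambda}.$$
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{th1}.}
If $e(0)=\dot e(0)=0$, then $|s(0)|+|\zeta(0)|\le C/K\le\iota$ for large $m$. Thus (i) is Lemma \ref{hold} with $t_0=0$.

For (ii), let $p=\exp(-(1+\eta)\Gamma)$. Applying Lemma \ref{escape} on successive unit intervals gives $\PP(\tau_\delta>j)\le(1-p)^j$, so $\E\tau_\delta\le1/p$.

Finally, (i) with $1+T=\frac12\exp((1-\eta)\Gamma)$ gives $\E\tau_\delta\ge T/2$. Since $\eta$ is arbitrary and $\Gamma\to\infty$ by (\ref{int}), the last assertion follows. \hfill$\square$

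\medskip\noindent\textbf{Proof of Theorem \ref{th2}.}

\emph{Step 1.} Since $k\ge\sqrt m\to\infty$, (\ref{q}) and (\ref{s}) give, for all large $t$,
$$\LL|s|^2\le-b\sqrt{m(t)}\,|s|^2+C(1+q),\qquad \dot q\le-cq+C\big(|s|^2+m(t)^{-2}\big).$$
For a large constant $\Lambda$, the function $V=|s|^2+\Lambda q$ therefore satisfies $\LL V\le-cV+C$ for large $t$. Hence $\sup_t\E V<\infty$. Now integrate the first inequality over $[t-1,t]$ and then the second over $[t/2,t]$, using integrating factors and localization. This yields
\begin{align}\label{ms}
\E|s(t)|^2\le\frac C{\sqrt{m(t-1)}},\qquad \E q(t)\le C\exp(-ct)+\frac C{\sqrt{m(t/2-1)}} .
\end{align}
As $e$ and $\dot e$ are linear in $(s,\zeta)$, they tend to zero in mean square.

\emph{Step 2.} Suppose $\liminf\Gamma(t)/\log t>1$. Choose $\eta\in(0,1)$ with $(1-\eta)\Gamma(t)\ge(1+2\eta)\log t$ for large $t$, and put $t_j=\exp((1+\eta)^j)$. Fix $\delta>0$ and take $\iota$ from Lemma \ref{hold}. By (\ref{int}), $m(t)\ge(\log t)^{2/3}$ for large $t$. So (\ref{ms}) gives
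$$\PP(|s(t_j)|+|\zeta(t_j)|>\iota)\le C(1+\eta)^{-j/3}.$$
For large $j$, the bound in Lemma \ref{hold} on $[t_j,t_{j+1}]$ is at most $t_{j+1}t_j^{-1-2\eta}=t_j^{-\eta}$. Both sequences are summable. By the Borel--Cantelli lemma, almost surely $|e|<\delta$ and $|s|<\sqrt{U(t_j)}$ on $[t_j,t_{j+1}]$ for all large $j$. Taking $\delta=1,\frac12,\frac13,\dots$ proves $e(t)\to0$.

If $U$ is finite, then $s=S$, and eventually $\sqrt{m(t)}\,|S(t)|\le U(t)$. By (\ref{pidt}), $|u(t)|\le U(t)$ from then on. This proves (i).

\emph{Step 3.} In case (ii), choose $\eta>0$ with $(1+\eta)\Gamma(t)\le\log t$ for large $t$. Fix $\delta>0$. Let $F_j$ be the event that either $|e|\ge\delta$ somewhere on $[j,j+1]$, or $|u|>U(j+1)$ on a subset of $[j,j+1]$ of positive measure.

Clip the law to $[-U(j+1),U(j+1)]$ on this time interval. Its gain there is still at most $K(j+1)$. By pathwise uniqueness, the clipped and the original solutions agree until the clipping has acted on a set of positive measure. Lemma \ref{escape} therefore gives
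$$\PP(F_j\mid\mathscr F_j)\ge\frac1{j+1}\quad\text{for large }j .$$
L\'evy's extension of the Borel--Cantelli lemma \cite[Section 12.15]{W} states that events $F_j\in\mathscr F_{j+1}$ occur infinitely often almost surely on $\{\sum_j\PP(F_j\mid\mathscr F_j)=\infty\}$. If $|u(t)|\le U(t)$ eventually, only the first alternative in $F_j$ can occur for large $j$. Taking $\delta=1,2,\dots$ proves (ii). \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
In (a), $\Gamma(t)/\log t\to2b\gamma/N^2$, and Theorem \ref{th2} applies. For the first part of (b), take $K=\log^2t$ and $U=\gamma\log t$ for large $t$; then $\Gamma(t)/\log t\to2b\gamma/(\sigma N)$. For the second part, enlarge $K$ so that it increases to infinity, and take $U=\gamma'\log t$ for large $t$, where $\gamma<\gamma'<\sigma N/(2b)$. Since $\Gamma\le2bU/(\sigma N)$, Theorem \ref{th2}(ii) applies. \hfill$\square$

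\medskip\noindent\textbf{Proof of Theorem \ref{th3}.}

\emph{Step 1.} Put
$$y_0=\frac1{\epsilon^2}\int_0^te\,\dd v-\frac{\epsilon u_r}{k_i},\quad y_1=\frac e\epsilon,\quad y_2=\dot e,\quad \bar y=k_iy_0+k_py_1+k_dy_2 .$$
Then $u=u_r+\bar y/\epsilon$, and for $\epsilon\le1$,
$$\dot y_0=\frac{y_1}\epsilon-\frac{\epsilon\dot u_r}{k_i},\qquad \dot y_1=\frac{y_2}\epsilon,\qquad \dd y_2=\Big(-\frac{\Theta\bar y}\epsilon+R\Big)\dd t-g\,\dd B_t .$$
Here $\bar y^\top\Theta\bar y\ge b|\bar y|^2$, $|R|\le C(1+|y|)$ and $|g|\le\sigma+N|y_2|+\epsilon N_1|y_1|$. We use the quadratic form of \cite{ZG22,ZY},
\begin{align*}
V={}&bk_ik_p|y_0|^2+2bk_ik_d\,y_0^\top y_1+\Big(bk_pk_d-\frac{k_i}2\Big)|y_1|^2\\
&+(k_iy_0+k_py_1)^\top y_2+\frac{k_d}2|y_2|^2 .
\end{align*}
Let $X_0=k_iy_0$, $X_1=k_py_1$, $\vartheta=k_ik_d/k_p^2<\frac12$ and $h=\frac1\mu-\frac12>\frac12$. Then
$$k_dV-\frac12|\bar y|^2=\Big(\frac1{\mu\vartheta}-\frac12\Big)|X_0|^2+2hX_0^\top X_1+\Big(h-\frac\vartheta2\Big)|X_1|^2 .$$
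The first coefficient exceeds $2h$ and the last exceeds $h/2$. Hence $V$ is positive definite and $|\bar y|^2\le2k_dV$. Moreover $\nabla_{y_2}V=\bar y$, and expansion gives
\begin{align}\label{W}
\begin{split}
&y_1^\top\nabla_{y_0}V+y_2^\top\nabla_{y_1}V-b|\bar y|^2=-W,\\
&W=bk_i^2|y_0|^2+b(k_p^2-2k_ik_d)|y_1|^2+(1-\mu)bk_d^2|y_2|^2 .
\end{split}
\end{align}
Thus $\LL V\le-W/\epsilon+C(1+|y|^2)$, so the solution is global. The quadratic variation of $V$ has density $(\bar y^\top g)^2\le2k_dV|g|^2$.

\emph{Step 2.} Fix $\nu\in(0,1)$ and let $p=(1-\nu)(1-\mu)bk_d/(N^2\epsilon)$. We have $|g|^2\le(1+\nu)N^2|y_2|^2+C(1+\epsilon^2|y_1|^2)$. So for small $\epsilon$,
\begin{align*}
\LL V^p&\le pV^{p-1}\Big[-\frac W\epsilon+C(1+|y|^2)+pk_d|g|^2\Big]\\
&\le\frac p\epsilon V^{p-1}(C-cV)\le\exp(C/\epsilon).
\end{align*}
Also $V\le1$ at time $0$, and $V\ge c\delta^2/\epsilon^2$ at time $\tau_\delta$. It\^o's formula, localization and Fatou's lemma give
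$$\PP(\tau_\delta\le T)\le(1+T)\exp(C/\epsilon)\,\epsilon^{2p}.$$
Since $2p\log(1/\epsilon)=(1-\nu)(1-\mu)\Gamma_\epsilon$, this proves (i).

If $g$ is bounded, take $\Phi=\exp(c_0V/\epsilon)$ with a small constant $c_0>0$. Then $\LL\Phi\le(c_0/\epsilon)\,\Phi\,(C-cV/\epsilon)\le C/\epsilon$. Hence $\PP(\tau_\delta\le T)\le C(1+T/\epsilon)\exp(-c\delta^2/\epsilon^3)$, which proves (iv).

\emph{Step 3.} Put $a=bk_d$, so that $bk_p=\mu a^2$ and $bk_i<\mu^2a^3/2$. For (ii), take $\theta=b$ in Lemma \ref{linear}; the solution then stays real. Let $\lambda_0=(1+\mu)a$ and
$$\xi=\lambda_0+a+\frac{bk_p}{\lambda_0}+\frac{bk_i}{\lambda_0^2}\le a\Big(2+\mu+\frac\mu{1+\mu}+\frac{\mu^2}{2(1+\mu)^2}\Big)\le2(1+\mu)a .$$
Then $\lambda_0$ is a root of (\ref{poly}), so $\xi^2/(4a\lambda)\le1+\mu$.

For (iii), take $\xi=2(1-\mu)a$ and $\theta=b+\mathrm i\omega$, and let $\omega\to\infty$. Dividing (\ref{poly}) by $\theta$ and using Rouch\'e's theorem, we see that two roots converge to those of $k_dz^2+k_pz+k_i$. The sum of these limits is $-k_p/k_d=-\mu a$. The three roots sum to $\xi-\theta k_d$, so the real part of the third tends to $\xi-a+\mu a=(1-\mu)a$. Hence $\xi^2/(4a\lambda)\to1-\mu$, and we fix $\omega$ large. For $n>2$, add coordinates at rest as in Remark \ref{embed}. \hfill$\square$

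\section{Conclusions}
We have determined the worst-case residence exponent of saturated PID for a class of non-affine stochastic systems. For scalar plants it is optimal among the laws of Definition \ref{def} with the same gain and amplitude. The same exponent gives the thresholds for almost sure asymptotic tracking. The decisive noise parameter is the Lipschitz constant in the velocity. Two questions are not settled here. One is whether some multivariable law can exceed $\Gamma$ in the worst case. The other is the exact constant for the rule (\ref{eps}) when $n=1$ or $\partial f/\partial u$ is symmetric, which we have only placed in $[1-\mu,1+\mu]$.

\section{Appendix}
\noindent\textbf{Proof of Lemma \ref{hold}.}
In this proof $K,U,m,\rho_0,\psi,\Gamma$ are frozen at time $t_0$. Since the schedule is nondecreasing, for $t\ge t_0$ we have $k|s|\ge\psi(|s|)$, and (\ref{q}) holds with $1/m$ in place of $1/K$.

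\emph{Step 1.} Let $\nu=\eta/9$. Choose $a>0$ so small that $q\le a^2$ implies $|e|<\delta$ and $|g|\le(1+\nu)G(|s|)$. Below, $c,C$ may depend on $\nu$ and $a$, but not on $\iota,K,U$. The constant $C_\iota$ may also depend on $\iota$. We first take $\iota\in(0,\frac12)$ small, and then $m$ large. Put
$$\bar\rho=\min\Big\{(1+\rho_0)\log m,\ \frac m{\log^4m}\Big\}.$$
Since $m(1+\rho_0)\le2U$, we have $\bar\rho^2\le2U/\log^3m\le U$. We claim that
\begin{align}\label{tails}
\int_0^{2\iota}\frac{2b\psi}{G^2}\,\dd\rho\le\nu\Gamma,\qquad \int_{\bar\rho}^\infty\frac{2b\psi}{G^2}\,\dd\rho\le\nu\Gamma .
\end{align}
The first integral is at most $C\iota m$, and $\Gamma\ge cm$. If $\bar\rho=(1+\rho_0)\log m$, the second is at most $CK\rho_0/\bar\rho\le Cm/\log m$. Otherwise $\rho_0\ge m/\log^5m-1\ge\sqrt m$, so that $m=K$ and $\Gamma\ge cK\log K$. The second integral is then at most
$$CK\int_{\bar\rho}^\infty\frac{\min\{\rho,K\}}{\rho^2}\,\dd\rho=CK(1+4\log\log K).$$
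This proves (\ref{tails}).

\emph{Step 2.} Choose $l\ge1$ with $2^{-1/l}\ge1-\nu$, and let $\varphi(\rho)=K(\rho^{-l}+\rho_0^{-l})^{-1/l}$. This function is smooth on $(0,\infty)$, with $(1-\nu)\psi\le\varphi\le\psi$ and $0\le\rho\varphi'\le\varphi$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,\iota]$ and to $1$ on $[2\iota,\infty)$. Define
$$\Psi(\rho)=(1-\nu)^3\int_0^\rho\frac{2b\chi^2\varphi}{G^2}\,\dd v,\qquad \Phi=\exp\Big(\Psi(|s|)+\frac{\Gamma q}{a^2}\Big).$$
By (\ref{int}) and (\ref{tails}),
\begin{align}\label{Psi}
\Psi(2\iota)\le\nu\Gamma,\qquad \Psi(\bar\rho)\ge(1-\nu)^4(1-2\nu)\Gamma\ge(1-6\nu)\Gamma .
\end{align}
Write $\rho=|s|$ and $h=\psi(\rho)/(1+\rho)$. On the set $\mathcal D=\{\rho<\bar\rho,\ q<a^2\}$, It\^o's formula and (\ref{s}) give
\begin{align*}
\frac{\LL\Phi}\Phi\le{}&-b\psi\Psi'+\frac12(1+\nu)^2G^2(\Psi')^2\\
&+\Psi'|R|+\frac12\Big(|\Psi''|+\frac{\Psi'}\rho\Big)|g|^2+\frac{\Gamma\dot q}{a^2}.
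\end{align*}
Since $\frac12(1+\nu)^2G^2\Psi'\le(1-\nu)b\psi$, the first two terms sum to at most $-\nu b\psi\Psi'\le-c\chi^2h^2$. Also $\Psi'|R|\le C\chi h$ and $|\Psi''|+\Psi'/\rho\le C_\iota\chi\psi/(1+\rho)^3$. With (\ref{q}), we obtain
\begin{align}\label{LPhi}
\frac{\LL\Phi}\Phi\le-c\chi^2h^2+C_\iota\chi h+\Gamma\big[-cq+C(\rho+1/m)\big].
\end{align}

\emph{Step 3.} Suppose first that $2\iota\le\rho<\bar\rho$, so $\chi=1$. If $\rho\le1$, concavity of $\psi$ gives $h\ge\iota m$. If $\rho\ge1$, then
$$h\ge\frac K2\min\Big\{1,\frac{\rho_0}{(1+\rho_0)\log m}\Big\}\ge\frac m{4\log m}.$$
On the other hand, $\Gamma(\rho+1/m)\le Cm^2/\log^3m$ by (\ref{int}). So $\LL\Phi\le0$ for large $m$.

Suppose next that $\rho\le2\iota$. Maximizing over $\chi h$ shows that the first two terms in (\ref{LPhi}) sum to at most $C_\iota$. If $q\ge\nu a^2$, the bracket is at most $-c\nu a^2/2$ for small $\iota$ and large $m$, and again $\LL\Phi\le0$. If $q<\nu a^2$, then $\Phi\le\exp(2\nu\Gamma)$ by (\ref{Psi}), and $\LL\Phi\le(C_\iota+C\Gamma)\Phi$.

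Thus $\LL\Phi\le\exp(3\nu\Gamma)$ throughout $\mathcal D$. For small $\iota$, the process starts in $\mathcal D$ with $\Phi\le\exp(\nu\Gamma)$. On the boundary of $\mathcal D$ we have $\Phi\ge\exp((1-6\nu)\Gamma)$. By optional stopping, the conditional probability of leaving $\mathcal D$ by time $t_1$ is at most $(1+t_1-t_0)\exp(-(1-9\nu)\Gamma)$. In $\mathcal D$ we have $|e|<\delta$ and $|s|<\sqrt U$, so the lemma follows. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{escape}.}
Condition on the path up to $t_0$, and shift $t_0$ to $0$. The closed loop is then an equation with Lipschitz functional coefficients and a fixed past. It has a unique strong solution, and uniqueness in law holds \cite[Chapter IX]{RY}. Let $p$ be the probability to be estimated. Fix $\kappa>1$ with $\kappa^{12}\le1+\eta$, and put
$$T=m^{-1/3},\qquad J=\kappa^{11}\Gamma,\qquad \phi(z)=\min\{K(z+1/m),U\}.$$
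Both $\phi$ and $G$ are positive and nondecreasing on $[0,\infty)$, with $\phi(\kappa z)\le\kappa\phi(z)$ and $G(\kappa z)\le\kappa G(z)$. All largeness requirements on $m$ below depend only on $\delta,\kappa,A,b,\sigma,N$.

\emph{Step 1.} Continue the same past in two ways:
\begin{align*}
&\dd x_1^\pm=x_2^\pm\,\dd t,\qquad \dd x_2^\pm=b\,\pi(t,x^\pm)\,\dd t+g(x_2^\pm)(\dd B_t\pm\xi_t\,\dd t),\\
&D=\frac{x_2^+-x_2^-}2,\qquad \xi_t=2b\kappa^3\,\frac{\phi(|D_t|)}{G(|D_t|)}\,\mathbf 1_{\{t\le\varsigma\}} .
\end{align*}
Here $\varsigma$ is the minimum of $T$ and the first time at which $\frac12\int_0^t\xi^2\,\dd v=J$. We have $0\le\xi\le CK$. Before and after $\varsigma$ the coefficients are locally Lipschitz with linear growth, so the pair is well defined.

Write $\frac12(g(x_2^+)-g(x_2^-))=\varrho_tD_t$, where $\varrho$ is progressive and $|\varrho_t|\le N$. Let
$$M_t=\exp\Big(\int_0^t\varrho\,\dd B-\frac12\int_0^t\varrho^2\,\dd v\Big),\qquad Z=D/M .$$
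By It\^o's formula, $Z$ is absolutely continuous, $Z_0=0$, and
\begin{align}\label{Z}
M\dot Z=\frac b2\big(\pi(t,x^+)-\pi(t,x^-)\big)+\frac\xi2\big(g(x_2^+)+g(x_2^-)\big).
\end{align}
Let $\mathcal G$ be the event that $\kappa^{-1}\le M\le\kappa$ on $[0,T]$ and $|\int_0^T\xi\,\dd B|\le3\sqrt J$. The first condition fails with probability $O(T)$, by Doob's inequality. The second fails with probability at most $2/9$, by Chebyshev's inequality. Hence $\PP(\mathcal G)\ge\frac12$ for large $m$.

\emph{Step 2.} We work on $\mathcal G$, for $t\le\varsigma$. We have $\frac12(g(x_2^+)+g(x_2^-))\ge G(|D|)$. The two pasts coincide, so for large $m$ Definition \ref{def} gives
$$\tfrac12|\pi(t,x^+)-\pi(t,x^-)|\le\min\{K(1+2AT)\|D\|_t,\,U\}\le\kappa\,\phi(\|D\|_t).$$
It follows from (\ref{Z}) that, for almost every $t\le\varsigma$,
$$M\dot Z\ge F(t):=b\kappa^2\big[2\phi(|Z_t|)-\phi(\|Z\|_t)\big].$$
The function $F$ is continuous and $F(0)>0$. Up to a first zero of $F$, the path $Z$ is increasing, so that $Z_t=\|Z\|_t$ and $F(t)=b\kappa^2\phi(Z_t)\ge F(0)$. Thus $F$ has no zero. Since also $\xi\le2b\kappa^4\phi(Z)/G(Z)$, we conclude that
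\begin{align}\label{grow}
\dot Z\ge b\,\phi(Z),\qquad \frac12\xi^2\le\kappa^8\,\frac{2b\,\phi(Z)}{G(Z)^2}\,\dot Z\qquad\text{a.e. on }[0,\varsigma].
\end{align}

\emph{Step 3.} We claim that $\int_0^\varsigma D\,\dd t\ge\delta$ on $\mathcal G$. Suppose not. For large $m$ we have $G(z+1/m)\le\kappa G(z)$ for all $z\ge0$.

If $U\le K^2$, then $\phi(z)=\psi(z+1/m)$. So (\ref{grow}) and (\ref{int}) give $\frac12\int_0^\varsigma\xi^2\,\dd t\le\kappa^{10}\Gamma$.

If $U>K^2$, then $m=K$ and $\Gamma\ge cK\log K$. The identity $\phi(z)=\psi(z+1/m)$ still holds for $z\le K/2$, so the times with $Z\le K/2$ contribute at most $\kappa^{10}\Gamma$. Since $D\ge Z/\kappa\ge0$ and $\int_0^\varsigma D\,\dd t<\delta$, the remaining times have measure at most $2\kappa\delta/K$. They contribute at most $CK=o(\Gamma)$.

In both cases $\frac12\int_0^\varsigma\xi^2\,\dd t<J$ for large $m$, and therefore $\varsigma=T$. But $\phi(z)\ge m\min\{z+1/m,1\}$. By (\ref{grow}), $Z$ reaches $1$ before time $(1+\log m)/(bm)<T/2$, and afterwards $\dot Z\ge bm$. Hence
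$$\int_0^TD\,\dd t\ge\frac{bmT^2}{8\kappa}=\frac{bm^{1/3}}{8\kappa}>\delta,$$
a contradiction. This proves the claim.

\emph{Step 4.} Let $E^\pm=\{\max_{[0,1]}|x_1^\pm|\ge\delta\}$. Since $x_1^+-x_1^-=2\int D\,\dd t$, Step 3 shows that $\mathcal G\subset E^+\cup E^-$. Define probability measures by
$$\frac{\dd\mathbf Q^\pm}{\dd\PP}=\exp\Big(\mp\int_0^T\xi\,\dd B-\frac12\int_0^T\xi^2\,\dd t\Big).$$
By Girsanov's theorem, $B\pm\int\xi\,\dd t$ is a Brownian motion under $\mathbf Q^\pm$. Uniqueness in law gives $\mathbf Q^\pm(E^\pm)=p$. Both densities are at least $\exp(-J-3\sqrt J)$ on $\mathcal G$, so
$$2p\ge\tfrac12\exp(-J-3\sqrt J).$$
For large $m$ this gives $p\ge\exp(-\kappa^{12}\Gamma)$, as required. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{linear}.}
Let $y=(y_0,y_1,y_2)^\top=(\epsilon^{-2}\int_0^tx_1\,\dd v,\ x_1/\epsilon,\ x_2)^\top\in\mathbb C^3$, and measure time in units of $\epsilon$. With $\mathbf v=(0,0,1)^\top$ and a rescaled Brownian motion,
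$$\dd y=H_0y\,\dd t+\sqrt\epsilon\,(\sigma+Ny_2)\mathbf v\,\dd B_t,\qquad
H_\xi=\begin{bmatrix}0&1&0\\0&0&1\\-\theta k_i&-\theta k_p&\xi-\theta k_d\end{bmatrix}.$$
The characteristic polynomial of $H_\xi$ is (\ref{poly}). The tolerance is reached when $|y_1|\ge\delta/\epsilon$. Below $\epsilon$ is small, and the constants do not depend on $\epsilon$ or $y(0)$.

\emph{Step 1.} A solution of $\dot y=H_0y$ with $y_1\equiv0$ on $[0,1]$ vanishes, because $\theta k_i\ne0$. Hence every solution of this equation has $\max_{[0,1]}|y_1|\ge c|y(0)|$. For the stochastic equation, Doob's and Gronwall's inequalities give
$$\E\max_{0\le t\le1}|y(t)-\exp(H_0t)y(0)|^2\le C\epsilon(1+|y(0)|^2).$$
So there is $C_1$ such that, if $|y(0)|\ge C_1/\epsilon$, the tolerance is reached within one time unit with probability at least $\frac12$.

\emph{Step 2.} By (\ref{W}), the quadratic form $V$ satisfies $\LL V\le-cV+C\epsilon$. Fix any $\iota>0$. If $|y(0)|\le C_1/\epsilon$, then at a time $C\log(1/\epsilon)$ we have $\E|y|^2\le C\epsilon$. Hence $|y|\le\iota$ at that time with probability at least $\frac12$.

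\emph{Step 3.} Let $|y(0)|\le\iota$, and put $T=\lambda^{-1}\log(C_2/\epsilon)$ and $J=\xi^2T/(2N^2\epsilon)$. Let $\mathbf Q$ be the measure under which $\tilde B_t=B_t-\xi t/(N\sqrt\epsilon)$ is a Brownian motion on $[0,T]$. With $y^*=(\xi\sigma/(N\theta k_i),0,0)^\top$, the process $z=y-y^*$ satisfies
$$\dd z=H_\xi z\,\dd t+\sqrt\epsilon\,(\sigma+Nz_2)\mathbf v\,\dd\tilde B_t .$$
We have $\|\exp(H_\xi t)\|\le C(1+t)^2\exp(\lambda t)$. By variation of constants, $Y(t)=\exp(-2\lambda t)\,\E_{\mathbf Q}|z(t)|^2$ satisfies
$$Y(t)\le C(1+T)^4\Big[1+\epsilon\int_0^t(1+Y(v))\,\dd v\Big],\qquad t\le T .$$
Since $\epsilon T^5\to0$, Gronwall's inequality gives $Y\le C(1+T)^4$.

Let $\ell=(\ell_0,\ell_1,\ell_2)$ be a left eigenvector of $H_\xi$ for an eigenvalue $\lambda_*$ of real part $\lambda$. The equations $-\theta k_i\ell_2=\lambda_*\ell_0$ and $\ell_0-\theta k_p\ell_2=\lambda_*\ell_1$ show that $\ell_0\ne0$. So $\ell y^*\ne0$, and we fix $\iota$ so small that $|\ell z(0)|\ge|\ell y^*|/2$. Now
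$$\exp(-\lambda_*T)\,\ell z(T)=\ell z(0)+\sqrt\epsilon\,\ell_2\int_0^T\exp(-\lambda_*t)(\sigma+Nz_2)\,\dd\tilde B_t ,$$
and the last term has second moment $O(\epsilon T^5)$. If $C_2$ is large enough, it follows that $\mathbf Q(|y(T)|\ge C_1/\epsilon)\to1$. By Chebyshev's inequality, $\dd\PP/\dd\mathbf Q\ge\exp(-J-3\sqrt J)$ with $\mathbf Q$-probability at least $7/9$. Hence
$$\PP(|y(T)|\ge C_1/\epsilon)\ge\tfrac12\exp(-J-3\sqrt J).$$

Combine Steps 2, 3 and 1 by the Markov property, using Step 1 alone if $|y(0)|\ge C_1/\epsilon$. From every state, the tolerance is then reached within time $C\log(1/\epsilon)$ with probability at least $\frac18\exp(-J-3\sqrt J)$. Therefore $\log\E\tau_\delta\le(1+o(1))J$. Since $J/\Gamma_\epsilon\to\xi^2/(4bk_d\lambda)$, the lemma follows. \hfill$\square$

\end{document}
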